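\documentclass[pre,a4paper,amssymb,amsmath]{revtex4}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\G}{\mathcal G}
\newcommand{\pf}{\noindent{\it Proof.} }
\newcommand{\qd}{\hfill$\square$\medskip}

\begin{document}

\title{Global convergence to the splay state in networks coupled by slow or weak excitatory pulses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The nonlinear stability of the splay state is studied in networks of $N$ identical, globally coupled integrate-and-fire neurons with a smooth positive velocity field $F$. The pulses are excitatory (coupling $0<g<1$), rise linearly from zero and decay exponentially. We prove three results. (i) If $F'<0$, as for leaky neurons, and the pulses are slow enough, every initial condition with distinct potentials converges to the splay state. One threshold on the pulse width serves for all $N\ge2$. (ii) If $F(0)>F(1)$ and all mean-field modes are damped to first order in $g$, the same convergence holds for all large $N$, below a coupling threshold independent of $N$. For leaky neurons with $\alpha$-pulses this covers every width for which the weakly coupled mean field is strictly stable. (iii) At any $0<g<1$, mean-field linear stability and $F(0)>F(1)$ imply that the splay state of a large network has a basin whose size, measured by the entropy of the interspike intervals, does not shrink with $N$. The proofs estimate the production of this entropy without expanding the dynamics in $1/N$.
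\end{abstract}

\maketitle

\section{Introduction}

A basic task in the theory of neural networks is to find which collective regime a population reaches when left to itself. The question is hard even for identical integrate-and-fire neurons with all-to-all coupling. The classical answers concern instantaneous pulses. Mirollo and Strogatz \cite{MS} proved that excitatory neurons with a decreasing velocity field synchronize from almost every initial condition. Convergence to phase-locked or asynchronous states has been established in the opposite monotone cases \cite{Mauroy,Carrillo}. A finite pulse width changes the outcome: Abbott and van Vreeswijk \cite{AvV} found by a mean-field analysis that slow excitation makes the asynchronous state linearly stable. See Ref.~\cite{vVAE} for two neurons, and Ref.~\cite{vV} for the collective oscillations produced by faster pulses.

In a finite network, asynchrony is represented by the splay state, where the neurons fire in turn at equal intervals. Zillmer, Livi, Politi and Torcini \cite{ZLPT} showed how delicate its stability is. Most Floquet exponents vanish as $1/N^2$, and truncating the event-driven map at first or second order in $1/N$ can reverse their sign. They asked for the exact stability of large finite networks, and whether it changes for nonlinear velocity fields. The linear question was pursued in Refs.~\cite{Calamai,Olmi12,Olmi14}, where the $1/N^2$ spectrum was computed perturbatively and its sign was related to $F(0)-F(1)$. Chen, Engelbrecht and Mirollo \cite{Chen} described the attractors of small, weakly coupled networks and found several kinds of cluster states. We know of no proof, for finite-width pulses, that the splay state attracts more than a neighbourhood depending on $N$. Ordinary averaging does not supply one, since its errors have to be compared with a damping of order $1/N^2$.

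Here we solve the global problem for slow or weak excitatory pulses with a linear onset. For a velocity field with $F'<0$, the class considered by Mirollo and Strogatz, slow pulses drive all initial conditions with distinct potentials to the splay state, whatever $N$ is (Theorem~\ref{T1}). In large networks with $F(0)>F(1)$ and sufficiently weak or slow pulses, the strict mean-field criterion already implies global convergence (Theorem~\ref{T2}). Outside these two limits we obtain a local result: the basin of a large network has a size independent of $N$ whenever $F(0)>F(1)$ and the mean field is linearly stable (Theorem~\ref{T3}).

The mechanism is the following. The mean logarithm of $N$ consecutive interspike intervals is an entropy, which is largest for equal spacing. Its change over one cycle is a regular function of the spike times, even when some of them coincide. To leading order, this change is a convex function of the time lags, and it dominates the mean square displacement of the spikes. The exponents are small only because the entropy of a short-wavelength perturbation is of order $N^2$ times its mean square displacement. If all errors are measured in the latter quantity, $N$ disappears from the estimates.

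Some ingredients are borrowed. A monotone entropy is known for the Kuramoto continuum \cite{BCM}. Applying convexity lag by lag is the classical way to show that equally spaced points minimize an energy on the circle \cite{FT}. The comoving labels and the separation of long from short wavelengths follow Ref.~\cite{ZLPT}.

Sec.~II contains the model, the theorems and the entropy balance. Sec.~III treats slow or weak pulses, and Sec.~IV arbitrary coupling. Open problems are collected in Sec.~V.

\section{The model}

The membrane potentials obey
\begin{equation}
\dot x_i=F(x_i)+gE(t),\qquad i=1,\dots,N,\qquad 0<g<1 .
\end{equation}
On reaching $1$, a neuron emits a spike and is reset to $0$. The field $F$ is smooth and positive on $[0,1]$. We extend it to $\mathbb R$ with bounded derivatives and $0<F_-\le F\le F_+$. The leaky integrate-and-fire (LIF) neuron is $F(x)=a-x$ with $a>1$. If $t_0,t_1,\dots$ are the spike times of the network, then
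\begin{equation}
E(t)=E_{\rm in}(t)+\frac1N\sum_{n\ge0}P(t-t_n),\qquad P(t)=\alpha\,p(\alpha t).
\end{equation}
The shape $p$ vanishes for $t\le0$ and is smooth and nonnegative on $[0,\infty)$, with $p'(0)>0$ and $\int p=1$. For some $\gamma>0$, $p$ and each of its derivatives are $O(e^{-\gamma t})$. The $\alpha$-pulse of Refs.~\cite{AvV,ZLPT} is $p(t)=te^{-t}$. The initial field $E_{\rm in}$ is any continuous function with $0\le E_{\rm in}(t)\le Me^{-\gamma\alpha t}$ for some $M$. These assumptions hold throughout.

Neurons with equal potentials never separate, so we take distinct initial potentials in $[0,1)$. All velocities are positive and trajectories cannot cross. The neurons therefore fire one at a time, in a fixed cyclic order. We denote the interspike intervals and the single-neuron periods by
\[
h_n=t_{n+1}-t_n,\qquad \tau_n=t_{n+N}-t_n .
\]

\subsection{Splay state and main results}

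The mean-field period $T$ is the unique solution of $\int_0^1dx/(TF+g)=1$. Let $x_*$ solve $\dot x_*=F(x_*)+g/T$ with $x_*(0)=0$, and put $Z=1/\dot x_*$ and $\omega_q=2\pi q/T$. The mean-field eigenvalues \cite{AvV} are the zeros of
\begin{equation}
\chi(\lambda)=e^{\lambda T}-1-g\,\Omega(\lambda),\qquad
\Omega(\lambda)=\frac{\lambda\hat P(\lambda)}{T}\int_0^TZ(s)e^{\lambda s}ds,
\end{equation}
where the hat denotes the Laplace transform. The zero at the origin is simple, because $\chi'(0)=T(1-b)$ with
\begin{equation}\label{gain}
b=\frac g{T^2}\int_0^TZ\,ds\le\frac{g}{g+TF_-}<1 .
\end{equation}

A splay state is a periodic solution with $h_n\equiv T_N/N$. We show below that one always exists, and we fix one. For any other solution, let
\[
\eta_n=t_n-t_0-nT_N/N,\qquad \zeta_n=\eta_{n+N}-\eta_n=\tau_n-T_N .
\]
With $\av{\cdot}$ the average over $j=1,\dots,N$, the $k$th cycle is described by
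\begin{equation}\label{defs}
X_k^2=\av{(\eta_{kN+j}-\av{\eta_{kN+j}})^2},\qquad
z_k^2=\av{\zeta_{kN+j}^2},\qquad
S_k=-\Big\langle\ln\frac{Nh_{kN+j-1}}{\tau_{kN}}\Big\rangle\ge0 .
\end{equation}
The entropy deficit $S_k$ vanishes only for equal intervals.

A solution {\it converges} to the splay state if $h_n\to T_N/N$. The field and the potentials then approach the splay orbit. The splay state is {\it stable} if $\sup_n|h_n-T_N/N|$ is arbitrarily small for initial data close enough to a point of its orbit between two spikes. Initial fields are compared in the norm $\sup e^{\gamma\alpha t}|\cdot|$.

\begin{theorem}\label{T1}
Let $F'<0$ on $[0,1]$ and let $g_1<1$. There is $\alpha_0>0$, depending only on $F$, $p$ and $g_1$, such that for $0<g\le g_1$, $0<\alpha\le\alpha_0$ and every $N\ge2$ the following holds. The splay state is unique up to labelling and time shift, it is stable, and every solution with distinct initial potentials converges to it. Moreover,
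\begin{equation}\label{sum}
\sum_{k\ge0}(X_k^2+z_k^2)\le C'(1+S_0),
\end{equation}
where $C'$ depends only on $F,p,g,\alpha$ and $M$.
\end{theorem}

\begin{theorem}\label{T2}
Let $F(0)>F(1)$. The conclusions of Theorem~\ref{T1} hold for all $N\ge N_0$ in each of the following cases.

(a) The width is fixed, ${\rm Re}\,\Omega(i\omega_q)<0$ for all $q\ge1$ when $T$ and $Z$ are evaluated at $g=0$, and $0<g\le g_0$.

(b) The coupling is fixed, $\int_0^TZ(s)\sin(\omega_qs)\,ds<0$ for all $q\ge1$, and $0<\alpha\le\alpha_0$.

\noindent The thresholds $N_0$, $g_0>0$ and $\alpha_0>0$ depend only on $F$, $p$ and the fixed parameter.
\end{theorem}

\begin{theorem}\label{T3}
Fix $0<g<1$ and $\alpha>0$. Let $F(0)>F(1)$, and suppose that $\chi$ has no zero with ${\rm Re}\,\lambda\ge0$ except $\lambda=0$. There are $\delta_0>0$ and $N_0$ such that, for all $N\ge N_0$, the splay state is stable and attracts every solution with
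\begin{equation}\label{basin}
S_0\le\delta_0,\qquad|\tau_0-T|\le\delta_0,\qquad
\Big|E_{\rm in}(t_0+u)-\frac1T\int_u^\infty P\Big|\le\delta_0e^{-\gamma\alpha u}\quad(u\ge0).
\end{equation}
For these solutions the sum in (\ref{sum}) is bounded independently of $N$.
\end{theorem}

In the proofs we set
\[
\eps=g\alpha^2,\qquad\nu=\gamma\alpha T/8,
\]
and work in a fixed range $g\le g_1<1$, $\alpha\le\alpha_1$. There $T$ is bounded above and away from zero. Constants $c,C>0$, and those in $O(\cdot)$, depend only on $F,p,g_1,\alpha_1$. Constants $C'$, and those in $O'(\cdot)$, may also depend on $g,\alpha,M$. {\it No constant depends on $N$.}

\subsection{Event-driven description}

The total variation of $P'$, including its jump at $0$, is $O(\alpha^2)$. If a doubly infinite sequence $s_l$ has gaps in $[\tau_-,\tau_+]$, the trapezoidal rule therefore gives
\begin{equation}\label{trap}
\frac{1-C\alpha^2\tau_+^2}{\tau_+}\le\sum_lP(u-s_l)\le\frac{1+C\alpha^2\tau_+^2}{\tau_-}.
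\end{equation}

A {\it train} is a nondecreasing sequence $t=(t_n)_{n\in\mathbb Z}$ with periods bounded above and away from zero. It need not solve the equations of motion. Its field is $E[t](u)=N^{-1}\sum_mP(u-t_m)$, and we write $I=gE[t]-g/T$. Sequences are extended to real labels $\sigma$ by linear interpolation. Solve $\dot x=F(x)+gE[t]$ from $x(t_\sigma)=0$, without reset, and define
\[
\Phi_\sigma=x(t_{\sigma+N}),\qquad
A_\sigma=\dot x(t_\sigma)\exp\int_{t_\sigma}^{t_{\sigma+N}}F'(x)\,du,\qquad
B_\sigma=\dot x(t_{\sigma+N}).
\]
Both $A_\sigma$ and $B_\sigma$ are positive. Let $\bar A_n,\bar B_n$ be their means over $n<\sigma<n+1$. On this interval $d\Phi_\sigma/d\sigma=h_{n+N}B_\sigma-h_nA_\sigma$, so
\begin{equation}\label{ident}
h_{n+N}\bar B_n-h_n\bar A_n=\Phi_{n+1}-\Phi_n .
\end{equation}
The equations of motion are $\Phi_n=1$, and they imply $h_{n+N}/h_n=\bar A_n/\bar B_n$. This motivates the functional
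\begin{equation}
\G[t]=\frac1N\sum_{n=0}^{N-1}\ln\frac{\bar A_n}{\bar B_n},
\end{equation}
which involves only the $t_m$ with $m\le2N$.

For the uniform train $t_n=n\tau/N$, the field has integral $1$ over a time $\tau$, so $F_-\tau+g\le\Phi_0\le F_+\tau+g$. Hence $\Phi_0=1$ for some $\tau=T_N$ between $(1-g)/F_+$ and $(1-g)/F_-$. This gives a splay train $t^*$. By (\ref{trap}) with gaps $T_N/N$, its field satisfies $gE=g/T_N+O(\eps/N^2)$. Thus $\int_0^1dx/(T_NF+g)=1+O(\eps/N^2)$, and
\begin{equation}
T_N=T+O(\eps/N^2).
\end{equation}

Let $\partial_\eta$ denote the derivative with respect to the train in a direction $\eta$. At $t^*$ one has $\bar A_n=\bar B_n=:B^*$ and $\G=0$. Differentiating (\ref{ident}) there gives
\begin{equation}\label{lin}
\partial_\eta\G[t^*]=\Lambda_N-\Lambda_0,\qquad
\Lambda_n=\frac1{T_N}\Big(\zeta_n-\frac{\partial_\eta\Phi_n[t^*]}{B^*}\Big).
\end{equation}
In particular, this derivative vanishes when $\eta$ is $N$-periodic.

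A train is {\it admissible} if $|\tau_n-T|\le\min(T/2,C_0\eps)$ for all $n$. The constant $C_0$ is fixed in Lemma~\ref{L4} for Sec.~III, and is arbitrary in Sec.~IV. In both cases $t^*$ is admissible. Admissible trains form a convex set, and on it $I=O(\eps)$ by (\ref{trap}). For any direction $\eta$ with bounded $\zeta$, define $X=X_0$ and $z_l$ by (\ref{defs}), and put
\[
Y^2=z_0^2+z_{-1}^2+\alpha\sum_{l\ge1}e^{-\nu l}z_{-l}^2,\qquad
\rho_\sigma^2=\av{(\eta_\sigma-\eta_j)^2},\qquad
R_\sigma^2=\eps\rho_\sigma^2+\zeta_\sigma^2+Y^2 .
\]
We write $\partial I(s)$ for the derivative of $I(t_\sigma+s)$ along $\eta$ at fixed $s$. Bounds on second derivatives are understood as Lipschitz bounds on first derivatives.

\begin{lemma}\label{L1}
On admissible trains, for $0\le\sigma\le N$ and $0\le s\le\tau_\sigma$,
\begin{equation}\label{dI}
\partial I(s)=\frac gN\sum_mP'(t_\sigma+s-t_m)(\eta_\sigma-\eta_m)
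=-\frac gT\sum_{i\ge1}P(iT)\av{\zeta_{j-iN}}+O(\eps\rho_\sigma+\sqrt\eps\,Y).
\end{equation}
The first derivatives of $\Phi_\sigma,A_\sigma,B_\sigma$ along $\eta$ are $O(R_\sigma)$, and the second derivatives are $O(R_\sigma^2)$. Moreover, $|\partial_\eta^2\G|\le C(\eps X^2+Y^2)$.
\end{lemma}

\pf Write $m=j-lN$ with $1\le j\le N$ and $l\ge-1$. For $t_0\le u\le t_{2N}$, the numbers $u_l=u-t_{j-lN}$ increase in steps $T+O(\eps)$, and $|P^{(i)}(u_l)|\le C\alpha^{i+1}e^{-4\nu l}$. The difference between $P(u_{i+1})-P(u_i)$ and $TP'(u_i)$ is at most $C\eps|P'(u_i)|$ plus $C$ times the variation of $P'$ on $[u_i,u_{i+1}]$. Sum over $i\ge l$, and use $u_l=lT+O(1+\eps|l|)$ and $\eps\le C\alpha$. This gives
\begin{equation}\label{tail}
\sum_{i\ge l}P'(u_i)=-P(lT)/T+O(\alpha^2e^{-2\nu l}),
\end{equation}
with either one-sided value of $P'(0)$. The case $l=-1$ shows that $\dot I=O(\eps)$.

Split $\eta_\sigma-\eta_m=(\eta_\sigma-\eta_j)+(\eta_j-\eta_{j-lN})$. The last bracket equals $\sum_{i=1}^l\zeta_{j-iN}$ for $l\ge0$, and $-\zeta_j$ for $l=-1$. Exchanging the sums over $i$ and $l$, and using (\ref{tail}), the Cauchy--Schwarz inequality and $g\alpha\le\sqrt\eps$, we obtain (\ref{dI}). Its main term is $O(Y)$. The same splitting, with $(\sum_{i\le l}\zeta_{j-iN})^2\le l\sum_{i\le l}\zeta_{j-iN}^2$, shows that
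\begin{equation}\label{quad}
\frac gN\sum_{m\le2N}|c_m|(\eta_\sigma-\eta_m)^2\le C(\eps\rho_\sigma^2+Y^2)
\end{equation}
whenever $c_m=O(\alpha^3e^{-4\nu l})$ for $l\ge2$ and $c_m=O(\alpha^2)$ for $l\le1$.

For $0\le v\le1$, put $u=t_\sigma+v\tau_\sigma$ and $V(v)=\int_{t_\sigma}^uI$. Then
\begin{align*}
\partial_\eta V&=\int_0^{v\tau_\sigma}\partial I(s)\,ds+v\zeta_\sigma I(u),\\
\partial_\eta^2V&=\frac gN\sum_m[P'(u-t_m)-P'(t_\sigma-t_m)](\eta_\sigma-\eta_m)^2
+2v\zeta_\sigma\,\partial I(v\tau_\sigma)+v^2\zeta_\sigma^2\dot I(u).
\end{align*}
By (\ref{dI}) and (\ref{quad}), these are $O(R_\sigma)$ and $O(R_\sigma^2)$. The end value $I(t_\sigma)$ involves only the labels $m\le\sigma$, whatever the train. Its second derivative therefore contains only the classical $P''$, and is bounded by (\ref{quad}). The same applies to $I(t_{\sigma+N})$, with $\eta_\sigma+\zeta_\sigma$ in place of $\eta_\sigma$.

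In the variable $v$ the potential solves $x(v)=V(v)+\tau_\sigma\int_0^v[F(x)+g/T]$. By Gronwall's inequality, $\Phi_\sigma,A_\sigma,B_\sigma$ are smooth functions, with bounded derivatives, of the {\it input}
\[
(V,\ I(t_\sigma),\ I(t_{\sigma+N}),\ \tau_\sigma)\in C[0,1]\times\mathbb R^3 .
\]
The chain rule gives their bounds. Since $A_\sigma,B_\sigma\ge c$, it also gives $|\partial_\eta^2\G|\le CN^{-1}\int_0^NR_\sigma^2d\sigma\le C(\eps X^2+Y^2)$. \qd

\subsection{Entropy balance}

We now isolate the leading part of $\G$. With $\tau=T_N$ and $\Pi(u)=\sum_lP(u+l\tau)$, define
\begin{equation}\label{kernel}
K(y)=-\frac1{\alpha^2}\int_0^\tau Z(s)\,\Pi'(\tau y+s)\,ds .
\end{equation}
This kernel is continuous and $1$-periodic, has zero mean, and is smooth on $[0,1]$. For an $N$-periodic $\xi$ such that $t^*+\xi$ is a train, let
\begin{equation}\label{Psi}
\Psi(\xi)=\Big\langle\int_0^1K(y+\Delta_j(y))\,dy\Big\rangle,\qquad
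\Delta_j(y)=\frac{\xi_{j+Ny}-\xi_j}{T_N}.
\end{equation}

\begin{lemma}\label{L2}
Let $t=t^*+\eta$ be admissible. Let $t^\circ=t^*+\xi$ be the train of period $T_N$ with $t^\circ_j=\min(t_j,t_1+T_N)$ for $1\le j\le N$. Then $\av{(\eta_j-\xi_j)^2}\le Y^2$. Suppose that on the segment from $t^*$ to $t^\circ$ one has $|I|\le m_0$ and, along $\xi$, $|\partial I|\le m_1(\sigma)$. Then
\begin{equation}\label{expand}
\G[t]-\partial_\eta\G[t^*]=\eps\Psi(\xi)
+O\Big(\sqrt\eps\,XY+Y^2+\eps m_0X^2+\frac1N\int_0^Nm_1^2\,d\sigma\Big).
\end{equation}
One may always take $m_0=C\eps$ and $m_1=C\eps\rho_\sigma(\xi)$.
\end{lemma}

\pf Since $t_{j-N}\le t_1$, we have $0\le\eta_j-\xi_j\le|\zeta_{j-N}|$, which proves the first claim. The triangle with vertices $t^*,t^\circ,t$ consists of admissible trains. The quadratic form in the last bound of Lemma~\ref{L1} is $O(\eps X^2+Y^2)$ on $\xi$ and $O(Y^2)$ on $\eta-\xi$. By polarization, the mixed derivative of $\G$ in these two directions is $O(\sqrt\eps XY+Y^2)$. Taylor's formula and $\partial_\xi\G[t^*]=0$ give
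\[
\G[t]-\partial_\eta\G[t^*]=\G[t^\circ]+O(\sqrt\eps\,XY+Y^2).
\]

Between $t^*$ and $t^\circ$ all periods equal $\tau=T_N$. We expand in the remaining input around $I=0$, where $A=B=\dot x_*(\tau)$, measuring time from $t_\sigma$. The first variation of $x(s)$ is $\dot x_*(s)\int_0^sZI$. Using $Z'=-F'(x_*)Z$ and integrating by parts, the first variations of $\ln A$ and $\ln B$ are found to be
\[
Z(0)I(0)+\int_0^\tau Z'I+F'(x_*(\tau))\int_0^\tau ZI
\qquad\text{and}\qquad
Z(\tau)I(\tau)+F'(x_*(\tau))\int_0^\tau ZI .
\]
Their difference is $-\int_0^\tau Z\dot I=\eps\av{K((t_\sigma-t_j)/\tau)}$. Its mean over $0\le\sigma\le N$ is $\eps\Psi$.

The remainder $\G-\eps\Psi$ is thus of second order in the input. The input has size $O(m_0)$, first derivative $O(m_1)$ and, by the proof of Lemma~\ref{L1}, second derivative $O(\eps\rho_\sigma(\xi)^2)$. Hence the second derivative of the remainder along $\xi$ is at most $CN^{-1}\int_0^N[m_1^2+\eps m_0\rho_\sigma(\xi)^2]d\sigma$. The remainder and its first derivative vanish at $t^*$, by (\ref{lin}) and $\av{\Delta_j(y)}=0$. This proves (\ref{expand}). The last claim follows from (\ref{trap}) and (\ref{dI}). \qd

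Consider now an actual solution whose periods are admissible for $n\ge0$. We complete it to an admissible train by setting $t_n=t_{n+N}-\tau_0$ for $n<0$, and we place $t^*_0=t_0$. The effect of this artificial past is measured by
\[
D=|\tau_0-T_N|+\sup_{u\ge0}e^{\gamma\alpha u}\,|E-E[t]|(t_0+u),\qquad f_k=De^{-\nu k}.
\]
In all applications $D\le C'$. Identity (\ref{ident}) also holds with the true field $E$, for which $\Phi_n=1$. By Gronwall's inequality, in the $k$th cycle,
\begin{equation}\label{onshell}
\Phi_n[t]=1+O'(f_k),\qquad \ln(h_{n+N}/h_n)=\ln(\bar A_n/\bar B_n)+O'(f_k).
\end{equation}
Let $Y_k$ be $Y$ for the sequence shifted by $kN$. Estimates for a single cycle will be written in the {\it comoving frame}, where the labels are shifted by $kN$ and the subscript $k$ is dropped.

Our Lyapunov quantity is
\[
H_k=S_k-\ln(\tau_{kN}/T_N)+\Lambda_{kN}.
\]
Equations (\ref{lin}) and (\ref{onshell}) give, in the comoving frame,
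\begin{equation}\label{balance}
H_k-H_{k+1}=\G[t]-\partial_\eta\G[t^*]+O'(f).
\end{equation}
Since $\Phi_0[t]-\Phi_0[t^*]=O'(f)$, Lemma~\ref{L1} gives $\partial_\eta\Phi_0[t^*]=O(R_0^2)+O'(f)$. The terms of $H-S$ linear in $\zeta_0$ cancel, so
\begin{equation}\label{HS}
|H-S|\le C(\eps\rho_0^2+\zeta_0^2+Y^2)+C'f .
\end{equation}

We need two more relations. First, $\partial_\eta\Phi_n=B_n\zeta_n+\int_0^{\tau_n}w(s)\,\partial I(s)\,ds$, where $w(s)=\exp\int_{t_n+s}^{t_{n+N}}F'(x)$. Integrating from $t^*$ to $t$ gives the period equation
\begin{equation}\label{period}
\zeta_n=-\,{\rm Av}\int_0^{\tau_n}\frac{w(s)}{B_n}\,\partial I(s)\,ds+O'(f),\qquad
\frac{w(s)}{B_n}=Z(s)+O(\sup|I|),
\end{equation}
for $0\le n\le N$. Here Av is the average over that segment with weight proportional to $B_n$.

Second, $x-1-\ln x\ge(x-1)^2/(2x+2)$ for $x>0$. With the Cauchy--Schwarz inequality this gives a local form of Pinsker's inequality: for any $\mathcal I\subset\{0,\dots,N-1\}$,
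\begin{equation}\label{pinsker}
\Big(\sum_{n\in\mathcal I}\Big|\frac{h_n}{\tau_0}-\frac1N\Big|\Big)^2\le2S\sum_{n\in\mathcal I}\Big(\frac{h_n}{\tau_0}+\frac1N\Big).
\end{equation}
Consequently, for $0\le n\le N$,
\begin{equation}\label{osc}
X\le\rho_n\le\max_{0\le m\le N}|\eta_n-\eta_m|\le C\sqrt S+|\zeta_0| .
\end{equation}

All three theorems will follow from the next observation.

\begin{lemma}\label{L3}
Suppose that, for some $c_1,C_1>0$ independent of $N$ and $L$, and some numbers $U_k\ge z_k$,
\begin{align}
H_k-H_{k+1}&\ge c_1X_k^2-C_1U_k^2-C'f_k &&(0\le k<L),\tag{i}\\
|H_k-S_k|+c_1X_k^2&\le\tfrac12S_k+C_1U_k^2+C'f_k &&(k=0,L),\tag{ii}\\
4C_1\sum_{k=0}^LU_k^2&\le c_1\sum_{k=0}^LX_k^2+C'(S_0+D).\tag{iii}
\end{align}
Then
\begin{equation}\label{main}
S_L+\sum_{k=0}^L(X_k^2+U_k^2)\le C'(S_0+D).
\end{equation}
If this holds for all $L$, the solution converges to the splay state.
\end{lemma}

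\pf Summing (i) and using (ii) at both ends gives
\[
\tfrac12S_L+c_1\sum_{k\le L}X_k^2\le\tfrac32S_0+2C_1\sum_{k\le L}U_k^2+C'D .
\]
Now apply (iii). If (\ref{main}) holds for all $L$, then $X_k,z_k\to0$. At fixed $N$ this means $\eta_{n+1}-\eta_n\to0$. \qd

\section{Slow or weak pulses}

In this section $\eps$ is small, with a threshold independent of $N$ and $M$.

\subsection{Collective period}

\begin{lemma}\label{L4}
Every solution exists for all times and satisfies $gE\le C'$. There is $C_0$ such that $|\tau_n-T|\le C_0\eps$ for all spikes emitted after a time $C'$.
\end{lemma}

\pf Let $\mathcal T(J)=\int_0^1dx/(F+J)$. If $J$ is the maximum of $gE$ up to some time, the periods completed by then lie in $[\mathcal T(J),1/F_-]$. Extend the spikes of each neuron to a doubly infinite sequence with such gaps, which can only increase the field. Then (\ref{trap}) gives $J\le M+(g+C\eps)(F_++J)$. Thus $J\le C'$, and spikes cannot accumulate.

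Take the supremum and the infimum of $gE(t)$ over all $N$ and all initial data with the given $M$. Let $J_+$ be the upper limit of the former as $t\to\infty$, and $J_-$ the lower limit of the latter. Late periods lie in $[\mathcal T(J_+),\mathcal T(J_-)]$ up to a uniformly vanishing error. The contribution of early spikes to the field also vanishes uniformly. So (\ref{trap}) gives
\[
g-C\eps\le J_-\mathcal T(J_-)\le J_+\mathcal T(J_+)\le g+C\eps .
\]
The function $J\mathcal T(J)=\int_0^1J\,dx/(F+J)$ increases from $0$ to $1$ with positive derivative, and equals $g$ at $J=g/T$. Hence $J_\pm=g/T+O(\eps)$, which proves the claim. \qd

We enlarge $C_0$ so that $|T_N-T|\le C_0\eps/2$. After discarding a bounded number of cycles, every solution is admissible, with $D\le C'$. Inserting (\ref{dI}) into (\ref{period}) gives
\begin{equation}\label{zeta}
\zeta_n=\sum_{i\ge1}\beta_i\av{\zeta_{j-iN}}+O(\eps\rho_n+\sqrt\eps\,Y)+O'(f),\qquad\beta_i=bTP(iT)\ge0 .
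\end{equation}
By (\ref{gain}) and (\ref{trap}), $\sum\beta_i\le b+C\eps\le1-c$. Since $\av{\rho_j^2}=2X^2$,
\[
z_k\le\sum_{i\ge1}\beta_iz_{k-i}+C\eps X_k+C\sqrt\eps\,Y_k+C'f_k .
\]
Write $\|\cdot\|$ for the $\ell^2$ norm over $0\le k\le L$. As $z_k\le D$ for $k<0$, we have $\|Y\|\le C\|z\|+C'D$. Young's convolution inequality then gives, for small $\eps$,
\begin{equation}\label{Ybound}
\|Y\|\le C\eps\|X\|+C'D .
\end{equation}

\begin{lemma}\label{L5}
For every $\kappa>0$ there is $\eps_0>0$, independent of $N$ and $M$, with the following property. If $\eps\le\eps_0$ and
\begin{equation}\label{coercive}
\Psi(\xi)\ge\kappa X(\xi)^2
\end{equation}
for all trains $t^*+\xi$ of period $T_N$, then the conclusions of Theorem~\ref{T1} hold.
\end{lemma}

\pf We check the hypotheses of Lemma~\ref{L3} with $U=Y$ and $c_1=\kappa\eps/4$. By (\ref{balance}) and Lemma~\ref{L2},
\[
H_k-H_{k+1}\ge\kappa\eps(\tfrac12X^2-Y^2)-C(\sqrt\eps\,XY+Y^2+\eps^2X^2)-C'f .
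\]
This gives (i), with $C_1$ depending on $\kappa$ but not on $\eps$. Equation (\ref{zeta}) gives $|\zeta_0|\le C(\eps\rho_0+Y)+C'f$. With (\ref{osc}), it follows that $\eps\rho_0^2+\zeta_0^2\le C(\eps S+Y^2)+C'f$, so (\ref{HS}) gives (ii). Finally, (iii) follows from (\ref{Ybound}), because $\eps^2\ll c_1$.

Thus every solution converges. This includes any other splay state, which proves uniqueness. During the discarded cycles, $X_k$ and $z_k$ are bounded. Moreover $h_{n+N}/h_n\ge1/C'$ by (\ref{ident}) with the true field, so $S$ grows there by at most $C'$. Hence (\ref{main}) implies (\ref{sum}).

At fixed $N$, a solution starting close enough to the splay state is admissible from its first spike. This follows from continuous dependence up to the time given by Lemma~\ref{L4}, and from that lemma afterwards. Its $S_0+D$ is arbitrarily small, so (\ref{main}) proves stability. \qd

\subsection{Convexity and networks of any size}

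It remains to prove (\ref{coercive}). Until the end of Sec.~III we measure $\xi$ in units of $T_N$, take $\av{\xi_j}=0$, and write $X=X(\xi)$. Because the spikes are ordered, both $y$ and $y+\Delta_j(y)$ lie in $[0,1]$, where $K$ is smooth. Since $\av{\Delta_j(y)}=0$, Taylor's formula gives
\begin{equation}\label{taylor}
\Psi=\frac12\Big\langle\int_0^1K''(y+\vartheta\Delta_j)\,\Delta_j^2\,dy\Big\rangle,\qquad
\Big\langle\int_0^1\Delta_j^2\,dy\Big\rangle=X^2+\tilde X^2,
\end{equation}
where $0\le\vartheta=\vartheta_j(y)\le1$ and $\tilde X^2=N^{-1}\int_0^N\xi_\sigma^2d\sigma\le X^2$. Thus $K''\ge2\kappa$ implies $\Psi\ge\kappa X^2$. Applied to the difference of two kernels, (\ref{taylor}) also shows that changing $K''$ by at most $\theta$ changes $\Psi$ by at most $\theta X^2$.

The functions $\Pi'$ and $\Pi''$ jump by $\alpha^2p'(0)$ and $\alpha^3p''(0)$ at the origin, and the classical $\Pi'''$ is $O(\alpha^3)$. Differentiating (\ref{kernel}) on $0<y<1$ gives
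\begin{align}
\tau^{-2}K''(y)&=p'(0)Z'(\tau-\tau y)-\alpha p''(0)Z(\tau-\tau y)-\frac1{\alpha^2}\int_0^\tau Z(s)\Pi'''(\tau y+s)\,ds\nonumber\\
&=p'(0)Z'(\tau-\tau y)+O(\alpha),\label{K2}\\
\kappa_\infty&:=K'(1^-)-K'(0^+)=\tau p'(0)[Z(\tau)-Z(0)].\label{kinf}
\end{align}

\noindent{\it Proof of Theorem~\ref{T1}.} If $F'<0$ on $[0,1]$ and $\eps$ is small, then $Z'=-F'(x_*)Z\ge c$ on $[0,T_N]$. By (\ref{K2}), $K''\ge c$ for small $\alpha$. So (\ref{coercive}) holds for every $N$ with one $\kappa$, and Lemma~\ref{L5} applies. \qd

\subsection{Macroscopic and microscopic perturbations}

For large $N$, convexity can be replaced by positivity of the coefficients
\[
\kappa_q=4\pi^2q^2\int_0^1K(y)\cos(2\pi qy)\,dy=\int_0^1K''(y)[1-\cos(2\pi qy)]\,dy ,
\]
which tend to $\kappa_\infty$ as $q\to\infty$.

\begin{lemma}\label{L6}
Let $K$ be a fixed continuous $1$-periodic function of zero mean, smooth on $[0,1]$, with $\kappa_*=\inf_{q\ge1}\kappa_q>0$. Then $\Psi\ge\kappa_*X^2/4$ for all ordered configurations and all large $N$.
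\end{lemma}

\pf {\it Case $X\ge N^{-1/4}$.} Let $y_n=n/N+\xi_n$ and $O_q=\av{e^{2\pi iqy_j}}$. Since $K$ is Lipschitz and the gaps sum to $1$,
\[
\Psi+O(N^{-1})=\frac1{N^2}\sum_{n,m=1}^NK(y_n-y_m)
=\sum_{q\ne0}\frac{\kappa_q|O_q|^2}{4\pi^2q^2}\ge\kappa_*\sum_{q\ne0}\frac{|O_q|^2}{4\pi^2q^2}.
\]
The last sum is the same double average for the kernel $(y^2-y+\frac16)/2$ on $[0,1]$. Its Taylor expansion terminates and gives $X^2+1/(12N^2)$. Hence $\Psi\ge\kappa_*X^2-C/N\ge\kappa_*X^2/2$.

{\it Case $X<N^{-1/4}$.} Ordering gives $\xi_{n+1}-\xi_n\ge-1/N$. So if $\max|\xi|=m$, at least $mN/2$ labels have $|\xi_n|\ge m/2$, and therefore $m\le2X^{2/3}$. Replacing $K''(y+\vartheta\Delta_j)$ by $K''(y)$ in (\ref{taylor}) costs $O(mX^2)$.

Write $\xi_n=\sum_q\hat\xi_qe^{2\pi iqn/N}$, with $-N/2<q\le N/2$ and $q\neq0$. In the expansion of $\av{\Delta_j(y)^2}$, the term $\av{\xi_{j+Ny}^2}$ is at most $X^2$ and is $1/N$-periodic in $y$. Its mean is
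\[
\tilde X^2=\sum_q|\hat\xi_q|^2\big[1-\tfrac23\sin^2(\pi q/N)\big],
\]
so its integral against $K''$ is $\kappa_\infty\tilde X^2+O(X^2/N)$. The Fourier series of the linear interpolation gives the cross term,
\[
\av{\xi_j\xi_{j+Ny}}=\sum_q|\hat\xi_q|^2\sum_{l\equiv q}s_l\cos(2\pi ly),\qquad
s_l=\frac{\sin^2(\pi l/N)}{(\pi l/N)^2},\qquad\sum_{l\equiv q}s_l=1,
\]
with congruences modulo $N$. As $\int_0^1K''\cos(2\pi ly)\,dy=\kappa_\infty-\kappa_l$, we obtain
\begin{equation}\label{symbol}
\Psi=\sum_q|\hat\xi_q|^2\Big[\sum_{l\equiv q}s_l\kappa_l-\frac{\kappa_\infty}3\sin^2\frac{\pi q}N\Big]+O\big((m+N^{-1})X^2\big).
\end{equation}
This formula does not require positivity of the $\kappa_q$.

Choose $q_0$ such that $\kappa_l\ge2\kappa_\infty/3$ for $|l|\ge q_0$. For $|q|\ge q_0$, the bracket is at least $\kappa_\infty/3\ge\kappa_*/3$. For $|q|<q_0$, it is at least $\kappa_*-O(N^{-2})$. Since $m\le2N^{-1/6}$, the claim follows. \qd

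\noindent{\it Proof of Theorem~\ref{T2}.} By (\ref{K2}), as $g\to0$ in case (a) or $\alpha\to0$ in case (b), $K''$ converges uniformly in $y$ and $N$. The limit defines a kernel as in Lemma~\ref{L6}, with $\tau=T$. Its coefficients are
\[
\text{(a)}\quad\kappa_q=-\frac{4\pi^2q^2}{\alpha^2}\,{\rm Re}\,\Omega(i\omega_q),\qquad\qquad
\text{(b)}\quad\kappa_q=-2\pi q\,p'(0)\int_0^TZ(s)\sin(\omega_qs)\,ds .
\]
They are positive by assumption, and $\kappa_\infty>0$ by (\ref{kinf}) and $F(0)>F(1)$. So Lemma~\ref{L6} applies to the limiting kernel. By the remark after (\ref{taylor}), the bound (\ref{coercive}) holds for $N\ge N_0$ and small $\eps$, with a fixed $\kappa$. Lemma~\ref{L5} completes the proof. \qd

\subsection{Phase diagram and finite-size corrections}

For LIF neurons with $\alpha$-pulses, $Z(s)=Te^s/(aT+g)$ and
\[
{\rm Re}\,\Omega(i\omega_q)=\frac{\alpha^2(e^T-1)}{aT+g}\;
\frac{\omega_q^2\,(\alpha^2+2\alpha-\omega_q^2)}{(1+\omega_q^2)(\alpha^2+\omega_q^2)^2}.
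\]
Theorem~\ref{T2}(a) therefore applies exactly when
\begin{equation}
\alpha<\alpha_c=\sqrt{1+4\pi^2/T^2}-1,\qquad T=\ln\frac a{a-1},
\end{equation}
which is the weak-coupling threshold of Ref.~\cite{AvV}.

This threshold cannot be raised. At fixed $N$, the standard weak-coupling calculation \cite{ACN} gives the multipliers over one cycle as $1+\eps\av{K(j/N)(1-e^{-2\pi iqj/N})}+o(g)$. The average tends to $\Omega(i\omega_q)/\alpha^2$ as $N\to\infty$. For $\alpha>\alpha_c$, the splay state of each large network is thus unstable at small $g$.

Equation (\ref{symbol}) can be checked against the known spectrum. For a small short-wavelength perturbation with $\varphi=2\pi q/N$, one has $S\simeq2N^2X^2\sin^2(\varphi/2)$. The corresponding decay rate is
\[
\frac{\eps\Psi}{2TS}\simeq\frac{g\alpha^2p'(0)[Z(T)-Z(0)]}{12N^2}\Big(\frac6{1-\cos\varphi}-1\Big),
\]
in agreement with Eq.~(7) of Ref.~\cite{Olmi12}.

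These small rates do not control the macroscopic relaxation. By (\ref{sum}), the number of cycles with $X_k>\theta$ is at most $C'(1+S_0)/\theta^2$. For independent uniform initial potentials, the expectation of this bound does not grow with $N$. Indeed, each of the first $N$ intervals is at least $1/C'$ times the corresponding gap $d_j$ between the potentials on the circle $\mathbb R/\mathbb Z$. The expectation of $-\ln(Nd_j)$ is $\sum_{i<N}1/i-\ln N<1$.

\section{Arbitrary coupling}

We now prove Theorem~\ref{T3}. Here $g$ and $\alpha$ are fixed, and all constants may depend on them.

A train is {\it $\delta$-close up to $n_1$} if $|\eta_n-\eta_m|\le\delta$ whenever $n,m\le n_1$ and $|n-m|\le N$. We write $o(1)$ for quantities that tend to zero uniformly with $\delta+1/N$. In a close train, the number of spikes in an interval of length $y$, divided by $N$, is $y/T+o(1)(1+y)$. Integrating by parts against $P$ and $P'$ gives
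\begin{equation}\label{flat}
I=o(1),\qquad\dot I=o(1).
\end{equation}
The same holds on the segments joining $t^*$ to $t$ and to $t^\circ$.

Put $d=\sqrt{S_0+D}$ and assume $d\le1$. By (\ref{osc}) and the construction of the past, the train is $Cd$-close up to $N$. In the next two subsections we assume that it is $\delta$-close up to $(L+2)N$, and we check the hypotheses of Lemma~\ref{L3}. Later spikes do not enter these estimates.

\subsection{Long wavelengths}

Let $\Gamma(y)=g\int_0^TZ(s)P'(y+s)\,ds$. This function is Lipschitz, vanishes for $y\le-T$, and has zero integral. Both $\Gamma$ and $\Gamma'$ are $O(e^{-\gamma\alpha y})$. By the first expression in (\ref{dI}), the period equation (\ref{period}) has the form
\begin{equation}\label{disc}
\zeta_n+\frac1N\sum_{m<n+N}\Gamma_{nm}(\eta_n-\eta_m)=O(f).
\end{equation}
By closeness and (\ref{flat}),
\[
\Gamma_{nm}=\Gamma\big((n-m)T/N\big)+o(1)\,e^{-2\nu(n-m)/N}.
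\]
Let $\eta(y)$ be the step function equal to $\eta_n$ on $((n-1)T/N,nT/N]$. On the $n$th of these cells, $0\le n\le N$, Eq.~(\ref{disc}) becomes
\begin{equation}\label{cont}
\eta(y+T)-\eta(y)-T^{-1}(\Gamma*\eta)(y)=r(y),\qquad|r|\le o(1)(\rho_n+Y)+Cf .
\end{equation}
The Laplace symbol of the left side is $\chi$.

Long wavelengths are measured by the primitive of $\eta$. In the comoving frame put
\[
W=\sup_{0\le y\le2T}\Big|\int_0^y(\eta(y')-\av{\eta_j})\,dy'\Big|,
\]
and define
\[
\tilde W_k^2=\sum_{l\ge0}e^{-\nu l}W_{k-l}^2,\qquad U_k^2=Y_k^2+\tilde W_k^2 .
\]
The choice $y=2T$ shows that the means of $\eta$ over consecutive cycles differ by at most $W/T$. So, $l$ cycles back, the primitive of $\eta-\av{\eta_j}$ is at most $C(1+l)\sum_{i\le l}W_{k-i}$. Moving the derivative onto $\Gamma$, we get $|\Gamma*\eta|\le C\tilde W$. Therefore
\begin{equation}\label{zloc}
|\zeta_n|\le o(1)(\rho_n+Y)+C\tilde W+Cf,\qquad0\le n\le N .
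\end{equation}
Since $W_k,z_k\le Cd$ for $k<0$, summation gives
\begin{equation}\label{UW}
\|U\|\le C\|W\|+o(1)\|X\|+Cd .
\end{equation}

To bound $W$ we use mean-field stability. For large $|\lambda|$ with ${\rm Re}\,\lambda\ge0$, integration by parts gives
\[
e^{-\lambda T}\chi(\lambda)=\Big(1-\frac{gP'(0)Z(T)}{T\lambda^2}\Big)
-e^{-\lambda T}\Big(1-\frac{gP'(0)Z(0)}{T\lambda^2}\Big)+O(|\lambda|^{-3}).
\]
For ${\rm Re}\,\lambda\ge1$ this is bounded away from zero. For $0\le{\rm Re}\,\lambda\le1$ we have $\lambda^{-2}=-|\lambda|^{-2}+O(|\lambda|^{-3})$. Since $Z(T)>Z(0)$, the modulus is then at least $c|\lambda|^{-2}$. Together with the assumption on the zeros, this shows that
\begin{equation}\label{mult}
\frac{\lambda}{(1+\lambda)^3\chi(\lambda)}\quad\text{is analytic and bounded for }{\rm Re}\,\lambda>0 .
\end{equation}

Return to the original labels. Let $\eta^+$ equal $\eta$ for $y>T$ and vanish otherwise. Since $|\eta(y)|\le Cd(1+|y|)$ for $y\le T$, the function $\eta^+$ solves (\ref{cont}) with a right side $r^+$ that vanishes for $y<0$ and satisfies
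\[
\|r^+\|_{L^2(0,(L+1)T)}\le o(1)(\|X\|+\|Y\|)+Cd .
\]
The equation is a Volterra equation for $\eta^+(y+T)$. We may therefore set $r^+=0$ beyond $(L+1)T$ without changing $\eta^+$ up to $(L+2)T$, and the resulting solution grows at most exponentially. Let $\psi$ be the causal solution of $(1+\partial_y)^3\psi=\partial_y\eta^+$. Its Laplace transform is $\hat r^+$ times the function (\ref{mult}). The Paley--Wiener theorem gives $\|\psi\|_{L^2}\le C\|r^+\|_{L^2}$.

On an interval of length $2T$, for every $\theta>0$ there is $C_\theta$ such that
\begin{equation}\label{ehrling}
W\le\theta\,\|\eta\|_{L^2/{\rm const}}+C_\theta\|\partial_y\eta\|_{H^{-3}} .
\end{equation}
Otherwise there would be functions of norm $1$ modulo constants with $W\ge\theta$ and $\partial_y\eta\to0$ in $H^{-3}$. They would tend weakly to zero modulo constants, which forces $W\to0$.

Apply (\ref{ehrling}) on $(kT,(k+2)T)$. The first norm is at most $C(X_k+z_k)$. The second is at most $C$ times the $L^2$ norm of $\psi$ on that interval, plus $Cd$ if $k=0$. Hence
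\[
\|W\|\le(C\theta+C_\theta\,o(1))(\|X\|+\|U\|)+C_\theta d .
\]
Combining this with (\ref{UW}) and renaming $\theta$, we find that for every $\theta>0$, if $\delta+1/N$ is small enough,
\begin{equation}\label{Ubound}
\|U\|\le\theta\|X\|+C_\theta d .
\end{equation}

\subsection{Short wavelengths}

We apply Lemma~\ref{L2}, where now $m_0=o(1)$ by (\ref{flat}). On the segment from $t^*$ to $t^\circ$,
\[
\partial I(s)=\dot I(t_\sigma+s)(\xi_\sigma-\av{\xi_j})-g\,\av{\Pi'(t_\sigma+s-t_j)(\xi_j-\av{\xi_j})}.
\]
The partial sums $N^{-1}\sum_{j=1}^n(\xi_j-\av{\xi_j})$ are $O(W+Y)$, and $\Pi'$ has bounded variation over a period. Summation by parts and (\ref{flat}) allow us to take $m_1=o(1)\rho_\sigma(\xi)+CU$. Summation by parts also gives $|\hat\xi_q|\le C|q|U$.

Replacing $\tau=T_N$ by $T$ in the kernel changes $\Psi$ by $o(1)X(\xi)^2$. For this fixed kernel $\kappa_\infty>0$. The bracket in (\ref{symbol}) is then at least $\kappa_\infty/3$ for $|q|\ge q_0$, and bounded for the finitely many other modes. Also $m=o(1)$. Thus $\Psi(\xi)\ge cX^2-CU^2$. Equations (\ref{expand}) and (\ref{balance}) now give (i), with fixed $c_1>0$ and $C_1$.

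For (ii), fix $0<\ell<1/2$. Each label $0\le n\le N$ belongs to, or is adjacent to, a block of $\lceil\ell N\rceil$ consecutive labels in $\{1,\dots,N\}$. The mean of $\eta-\av{\eta_j}$ on this block is $O(W/\ell)$. By (\ref{pinsker}) and closeness, the values of $\eta$ there differ from $\eta_n$ by at most $C\sqrt{(\ell+o(1))S}+|\zeta_0|$. Using (\ref{zloc}) for $\zeta_0$, we obtain
\[
X^2+\rho_0^2+\zeta_0^2\le C(\ell+o(1))S+C\ell^{-2}U^2+Cf .
\]
By (\ref{HS}), condition (ii) holds once $\ell$ is small and $C_1$ is enlarged accordingly.

With $c_1$ and $C_1$ fixed, choose $\theta$ in (\ref{Ubound}) so that (iii) holds. Finally fix $\delta$ small and $N_0$ large. None of these choices depends on $L$.

\subsection{Basin of attraction and phase diagram}

\noindent{\it Proof of Theorem~\ref{T3}.} Suppose that the train is $\delta$-close up to $(L+2)N$. Lemma~\ref{L3}, applied with each $k\le L$ in place of $L$, gives $S_k+U_k^2\le Cd^2$. By (\ref{osc}) and (\ref{zloc}), the train is then $C_2d$-close up to $(L+2)N$, with $C_2$ independent of $L$. We have already seen that this conclusion holds for $L=-1$.

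Now let $(L+1)N<n\le(L+2)N$. Equation (\ref{disc}) still holds, because all periods are at most $1/F_-$. Its coefficients are bounded, and they decay exponentially in $(n-m)/N$. For $m>(L+2)N$, write $\eta_m=\eta_{m-N}+\zeta_{m-N}$. This gives
\[
|\zeta_n|\le Cd+\frac CN\sum_{(L+1)N<m<n}|\zeta_m| .
\]
By the discrete Gronwall inequality, the train is $C_3d$-close up to $(L+3)N$, with $C_3$ independent of $L$. If $C_3d\le\delta$, induction proves (\ref{main}) for all $L$. This gives convergence and the bound on the sum. It also gives stability, since at fixed $N$ one has $d\to0$ as the initial data approach the splay state.

It remains to deduce that $d$ is small from (\ref{basin}). By (\ref{osc}), the artificial past is $C(\sqrt{\delta_0}+N^{-2})$-close. As in (\ref{flat}), its field at time $t_0+u$ differs from $T^{-1}\int_u^\infty P$ by at most $C(\sqrt{\delta_0}+1/N)e^{-\gamma\alpha u}$. Hence $d^2\le C(\sqrt{\delta_0}+1/N)$, which is small enough for small $\delta_0$ and large $N_0$. \qd

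For LIF neurons with $\alpha$-pulses, $\chi(\lambda)=0$ reads
\[
(aT+g)(1-e^{-\lambda T})(\lambda+1)(\lambda+\alpha)^2=g\alpha^2\lambda\,(e^T-e^{-\lambda T}).
\]
This is the equation that determines the phase diagram in Fig.~2 of Ref.~\cite{ZLPT}. Theorem~\ref{T3} applies at every point where its nonzero roots have negative real part. For these pulses, the last condition in (\ref{basin}) only asks that $E$ and $\dot E$ be close to $1/T$ and $0$ just before $t_0$. The first condition allows every interspike interval to be wrong by a small fixed fraction of its length.

\section{Conclusions and perspectives}

For neurons with $F'<0$, instantaneous excitation leads to synchrony from almost every initial condition \cite{MS}. We have shown that sufficiently slow excitation, with a linear onset and $g<1$, leads the same neurons to the splay state from every initial condition with distinct potentials, in networks of every size. For large networks with $F(0)>F(1)$, the strict mean-field criterion guarantees global convergence when the pulses are weak or slow enough. At other parameter values it guarantees a basin of fixed size. The Floquet exponents that vanish as $1/N^2$ therefore do not make the splay state fragile with respect to initial conditions.

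Several questions remain open. We have not proved global convergence when neither $g$ nor $\alpha$ is small, and other attractors may coexist with the splay state there. The thresholds in the theorems have not been evaluated numerically. The proofs do not cover inhibition, discontinuous pulses, or widths of order $1/N$. Finally, when $F(0)=F(1)$ the coefficient $\kappa_\infty$ vanishes at $\tau=T$. Sinusoidal fields, which have constants of motion \cite{WS}, show that convergence can then fail. It would be interesting to know which continuous velocity fields still produce enough entropy to select the splay state.

\end{document}
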